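# k-NEAREST NEIGHBOR FUNCTIONAL REGRESSION WITH INEXACT COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the regression of a bounded response $Y$ on a variable $X$ with values in a separable Hilbert space. Nearest neighbor regression on the first $d$ coefficients of $X$, tuned by data splitting, is universally consistent. We ask whether this survives when the coefficients carry vanishing errors, as they do when computed from a grid. It does not, even for noiseless responses, infinitely differentiable curves and arbitrarily fine grids. If $\delta_d$ is the loss due to keeping only $d$ coefficients, the limiting excess risk is at most $81\inf_d d\,\delta_d$, and this bound is optimal up to a constant factor. The main tool is a form of Stone's lemma whose constant is linear in the dimension, instead of exponential, for all but boundedly many dyadic numbers of neighbors.

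## 1 Introduction

Nearest neighbor regression is universally consistent in finite dimension (Stone [11]), but not when the observations are curves (Cérou and Guyader [2], Collins, Kumari, and Pestov [3]). A classical remedy is to expand each curve in an orthonormal system, to keep $d$ coefficients, and to let a validation sample choose both $d$ and the number $k$ of neighbors. Biau, Bunea, and Wegkamp [1] proved that this restores universal consistency in classification, and Laloë [8] did so in regression.

These theorems concern exact coefficients, whereas those available in practice come from a quadrature formula or from an approximate basis. For kernel-type estimators, Forzani, Fraiman, and Llop [5] give conditions under which consistency passes from complete curves to sampled ones. Rimanic, Renggli, Li, and Zhang [10] bound the error of nearest neighbor classification on transformed features by an $L^2$ approximation error, without tracking how the constant depends on the dimension. That dependence is decisive here. It is governed by Stone's lemma, which limits how often an observation can serve as a neighbor. The usual constant comes from a covering by cones and is exponential in $d$; see Györfi, Kohler, Krzyżak, and Walk [6] and the recent study of Györfi, Pestov, Walk, and Weiss [7]. Indeed, one point can be the nearest neighbor of exponentially many others (Zeger and Gersho [12]).

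We determine when the estimator of [8] withstands vanishing errors in the coefficients. The answer depends on the price $\delta_d$ of projecting onto $d$ coordinates. With exact coefficients, only the automatic property $\delta_d\to0$ is needed. With inexact ones, the usual Stone lemma would call for exponential decay. We show that the true threshold is $1/d$. To this end, we prove that Stone's constant is of order $d$ at every dyadic $k$, apart from a number of exceptions which does not grow with the sample size. We then construct smooth curves for which aliasing defeats all pairs $(d,k)$ at once. To our knowledge, both the inequality and the threshold are new.

Section 2.1 fixes the notation and Section 2.2 states the results. All proofs are given in Section 3.

## 2 Functional regression with inexact coefficients

### 2.1 Notation

Let $\mathcal H$ be an infinite dimensional separable Hilbert space with a complete orthonormal system $(\phi_j)_{j\ge1}$. We write $x^{(d)}$ for the projection of $x$ onto the span $\mathcal H^{(d)}$ of $\phi_1,\dots,\phi_d$, which we identify with $\mathbb R^d$. The pair $(X,Y)$ has distribution $\rho$ on $\mathcal H\times[0,1]$. As in [8], $f_\rho$ and $f_{\rho,d}$ are the regression functions of $Y$ on $X$ and on $X^{(d)}$, and $\sigma_\rho^2$, $\sigma^2_{\rho,d}$ are their mean squared errors. We set
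$$\delta_d=\sigma^2_{\rho,d}-\sigma^2_\rho=\mathbb E\big(f_\rho(X)-f_{\rho,d}(X^{(d)})\big)^2 .$$

At sample size $n$, one sees an $\mathcal H$-valued variable $Z=Z^{[n]}$ in place of $X$. We call $(Z^{[n]})$ an *observation scheme* if $Z^{[n]}$ is conditionally independent of $Y$ given $X$ and, for every $j$,
$$\langle Z^{[n]}|\phi_j\rangle\to\langle X|\phi_j\rangle\quad\text{in probability as } n\to\infty .$$
This covers discretization, vanishing measurement noise, and expansion in deterministic systems converging to $(\phi_j)$.

Our main example is $\mathcal H=L^2[0,1]$ with the trigonometric system
$$\phi_1=1,\qquad \phi_{2j}(t)=\sqrt2\cos 2\pi jt,\qquad \phi_{2j+1}(t)=\sqrt2\sin 2\pi jt .$$
For odd $p$ and continuous periodic $x$, let $I_px$ be the element of $\mathcal H^{(p)}$ which agrees with $x$ at the points $i/p$. Its coefficients are the Riemann sums $p^{-1}\sum_{i=1}^px(i/p)\phi_j(i/p)$, $j\le p$. For such curves, $Z=I_{p(n)}X$ is therefore an observation scheme whenever $p(n)\to\infty$.

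The data are the pairs $(Z_i,Y_i)$ taken from $n$ independent copies of $(X,Z,Y)$. The excess risk of a rule $f$ built from them is
$$\mathcal R(f)=\mathbb E\big[(Y-f(Z))^2\mid\text{data}\big]-\sigma_\rho^2=\mathbb E\big[(f(Z)-f_\rho(X))^2\mid\text{data}\big].$$

### 2.2 Stability of the k-nearest neighbor estimator

The procedure of [8] uses $\ell$ training points and $m=n-\ell$ validation points. Let $f_{\ell,k,d}(z)$ be the mean response of the $k$ training points whose projections $Z_i^{(d)}$ are closest to $z^{(d)}$, ties being broken by indices. The estimator is $\hat f_n=f_{\ell,\hat k,\hat d}$, where
$$(\hat d,\hat k)\in\underset{d\ge1,\ 1\le k\le\ell}{\arg\min}\ \bigg[\frac1m\sum_{j=\ell+1}^n\big(Y_j-f_{\ell,k,d}(Z_j)\big)^2+\frac{\lambda_d}{\sqrt m}\bigg].$$
We assume throughout that
$$\lambda_d\ge0,\qquad \Delta=\sum_{d\ge1}e^{-2\lambda_d^2}<\infty,\qquad \ell\to\infty,\qquad \frac{\ln\ell}{m}\to0 .$$
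Proposition 2.1 of [8], applied to $(Z,Y)$, gives for large $\ell$
$$\mathbb E\mathcal R(\hat f_n)\le\inf_{d,k}\Big[\mathbb E\mathcal R(f_{\ell,k,d})+\frac{\lambda_d}{\sqrt m}\Big]+c\sqrt{\frac{\ln \ell}{m}},\tag{1}$$
where $c$ depends only on $\Delta$. Its proof, by Hoeffding's inequality and a union bound, applies to any $[0,1]$-valued rules built from the training set and indexed by $(d,k)$.

Our analysis of the infimum rests on the following inequality.

**Proposition 2.1** *Let $(Z,h),(Z_1,h_1),\dots,(Z_\ell,h_\ell)$ be i.i.d. in $\mathbb R^d\times[0,1]$, with $\mathbb Eh\le\varepsilon$ for some $\varepsilon\in(0,1]$. Let $h_{(i)}$ be the mark of the $i$-th nearest neighbor of $Z$, and put $\Gamma=2(d+1)9^{d+1}$. For every set $\mathcal K$ of $L$ powers of two not exceeding $\ell$,*
$$\sum_{k\in\mathcal K}\mathbb E\Big[\frac1k\sum_{i=1}^kh_{(i)}\Big]\le31(d+1)\,\varepsilon\,\Big(L+\Gamma\ln\frac e\varepsilon\Big).\tag{2}$$
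*In particular, all but at most $31\,\Gamma\ln(e/\varepsilon)$ powers of two $k\le\ell$ satisfy*
$$\mathbb E\Big[\frac1k\sum_{i=1}^kh_{(i)}\Big]\le32(d+1)\,\varepsilon .\tag{3}$$

The exponential constant now only counts the exceptional values of $k$. These depend on the distribution, but the validation step is able to avoid them.

**Theorem 2.1** *For every distribution $\rho$ and every observation scheme,*
$$\limsup_{n\to\infty}\mathbb E\mathcal R(\hat f_n)\le81\,\inf_{d\ge1}d\,\delta_d .$$

The factor $d$ is necessary, even for the most ordinary scheme, and even if an oracle selects $(d,k)$.

**Theorem 2.2** *Consider the trigonometric system and $Z=I_{p(n)}X$, where $p(n)$ is any sequence of odd integers with $p(n)\ge n^a$ for some $a>0$. There is $c>0$, depending only on $a$, such that for every $\delta\in(0,1]$ some distribution $\rho$ has the following properties:*

*(i) $X$ is periodic and infinitely differentiable, each derivative is bounded by a nonrandom constant, and $Y=f_\rho(X)$;*

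*(ii) $\delta_d\le\delta/d$ for all $d\ge1$;*

*(iii) $\displaystyle\limsup_{n\to\infty}\ \mathbb E\inf_{d\ge1,\ 1\le k\le\ell}\mathcal R(f_{\ell,k,d})\ge c\,\delta$.*

Any $(\mathcal H,(\phi_j))$ is isometric to the trigonometric example. The two theorems thus give an exact criterion.

**Corollary 2.1** *Let $(b_d)$ be a positive sequence. Then $\mathbb E\mathcal R(\hat f_n)\to0$ for every observation scheme and every $\rho$ satisfying $\delta_d\le b_d$ for all $d$ if and only if $\inf_d d\,b_d=0$.*

The order $d$ in (3) is also optimal. Suppose that (3) held with constants $c_d$ such that $\liminf c_d/d=0$, the number of exceptions depending only on $d$ and $\varepsilon$. The proof of Theorem 2.1 would then give the bound $\inf_d(\sqrt{c_d}+1)^2\delta_d$, contradicting Theorem 2.2.

As an example, if $f_\rho$ is Lipschitz and $\sum_jj\,\mathbb E\langle X|\phi_j\rangle^2<\infty$, then $d\,\delta_d\to0$ and the estimator is consistent under every scheme. The failure in Theorem 2.2 comes from very small errors which nevertheless decide the ranking of the neighbors. It can be prevented by discarding digits.

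**Proposition 2.2** *In the definition of $f_{\ell,k,d}$, round the $d$ coefficients of the training points and of the query down to multiples of $1/d$. Then $\mathbb E\mathcal R(\hat f_n)\to0$ for every $\rho$ and every observation scheme.*

We have not optimized the constants. Bases estimated from the training sample itself fall outside our framework.

## 3 Proofs

The proof of Proposition 2.1 relies on a deterministic lemma. Let $V$ be a finite subset of $\mathbb R^D$, $D\ge2$, in which no point is equidistant from two others. For $k<|V|$, let $B_k(x)$ consist of the $k$ points of $V\setminus\{x\}$ nearest to $x$. Let $\mathcal K$ be a set of $L$ powers of two smaller than $|V|$, and let $\Gamma=2D\,9^D$. Put
$$W(y)=\sum_{k\in\mathcal K}\frac1k\,\#\{x: y\in B_k(x)\}.$$
For $k\in\mathcal K\cup\{0\}$, define by downward induction
$$u_k(y)=1+\frac1\Gamma\sum_{k'\in\mathcal K,\ k'>k}\ \frac1{k'}\sum_{x:\ y\in B_{k'}(x)}u_{k'}(x).\tag{4}$$

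**Lemma 3.1** *The mean of $u_0$ over $V$ is at most $e^{L/\Gamma}$, and for every $y\in V$,*
$$W(y)\le31\,D\,\Gamma\,\big(1+\ln u_0(y)\big).$$

**Proof of Lemma 3.1** Since $|B_k(x)|=k$, the means $\bar u_k$ satisfy $\bar u_k=1+\Gamma^{-1}\sum_{k'>k}\bar u_{k'}$. Hence $\bar u_0=(1+1/\Gamma)^L\le e^{L/\Gamma}$.

Fix $y$ and take it as the origin. Call a *ball* any pair $b=(x,k)$ with $k\in\mathcal K$ and $y\in B_k(x)$. Give it the weight $w_b=1/k$ and the value $F(b)=u_k(x)\ge1$. The total weight is $W(y)$. By (4), $\sum_bw_bF(b)\le\Gamma u_0(y)$, so the balls with $F(b)>u_0(y)$ weigh at most $\Gamma$. The others lie in at most $1+\ln u_0(y)$ classes $\{b: e^i\le F(b)<e^{i+1}\}$. It suffices to show that the weight $w$ of one class is at most $30D\Gamma$.

For $b=(x,k)$ and $b'=(x',k')$ in this class, write $b\to b'$ if at least one of the following holds:

(a) $x'\in B_k(x)$ and $k'<k$;

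(b) $x'\in B_k(x)$ and $k'\ge k$;

(c) $\|x\|/D\le\|x'\|\le\|x\|$.

Note that $b\to b$. We bound the three cases in turn.

For fixed $b'$, (4) gives $\sum w_bF(b)\le\Gamma F(b')$, the sum being over the $b$ satisfying (a). As $F(b)\ge F(b')/e$, these $b$ weigh at most $e\Gamma$.

For fixed $b$, the $b'$ satisfying (b) weigh at most $k\sum_{k'\in\mathcal K,\,k'\ge k}1/k'\le2$.

For fixed $b$, the region in (c) is covered by $\lceil\log_2D\rceil\le D-1$ annuli $\{r\le\|z\|\le2r\}$. By a volume argument, each annulus splits into at most $9^D$ cells, each contained in an open Euclidean ball of radius $r/2$. If a cell contains $N$ points of $V$, they are closer to one another than to $y$. A ball $(x',k')$ with $x'$ in the cell thus has $k'\ge N$, and these balls weigh at most $N\cdot2/N=2$.

Since $2+2(D-1)9^D\le\Gamma$, we obtain
$$\sum_{b\to b'}w_bw_{b'}\le(e+1)\,\Gamma\,w.\tag{5}$$

Now take $q$ balls of the class, no two of which are related in either direction. If $(x,k)$ and $(x',k')$ are two of them with $\|x'\|\le\|x\|$, then $\|x'\|<\|x\|/D$ and $x'\notin B_k(x)$. As $y\in B_k(x)$, we have $\|x-x'\|>\|x\|$, whence
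$$\frac{\langle x|x'\rangle}{\|x\|\,\|x'\|}<\frac{\|x'\|}{2\|x\|}<\frac1{2D}.$$
We bound $q$ by the polynomial method of Delsarte, Goethals, and Seidel [4]. The Gram matrix $(t_{ij})$ of the $q$ directions is positive semidefinite, with trace $q$ and rank at most $D$. Hence $\sum t_{ij}\ge0$ and $\sum t_{ij}^2\ge q^2/D$, and
$$\frac{q^2}{2D}\le\sum_{i,j}\Big(t_{ij}-\frac1{2D}\Big)(t_{ij}+1)\le2q,$$
because the off-diagonal terms are nonpositive. Thus $q\le4D$.

The theorem of Motzkin and Straus [9] states that, in a graph with independence number $\alpha$ and nonnegative vertex weights, $(\sum w_b)^2\le\alpha\sum w_bw_{b'}$, where the last sum runs over ordered pairs of equal or adjacent vertices. With (5), this yields $w^2\le8(e+1)D\Gamma w$. Therefore $w\le30D\Gamma$. $\square$

**Proof of Proposition 2.1** Put $(Z_0,h_0)=(Z,h)$, and let $\theta_0,\dots,\theta_\ell$ be independent uniform variables on $[0,1]$, independent of the sample. From point $i$, rank the other points by $\|Z_j-Z_i\|$, breaking ties by $|\theta_j-\theta_i|$. Almost surely, this is the tie-free Euclidean ranking of the points $(Z_j,\eta\theta_j)$ for all small $\eta>0$. So Lemma 3.1 applies with $D=d+1$.

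From point $0$, ties are broken by an independent uniform permutation. This gives the marks of the neighbors the same law as breaking ties by indices. By exchangeability, the left side of (2) equals $\mathbb E[h_0W(0)]$, and $\mathbb Eu_0(0)\le e^{L/\Gamma}$.

The right side of (2) increases with $\varepsilon$, so we may assume $\mathbb Eh=\varepsilon$. Jensen's inequality for the probability $h_0\,d\mathbb P/\varepsilon$ gives
$$\mathbb E[h_0\ln u_0(0)]\le\varepsilon\ln\frac{\mathbb E[h_0u_0(0)]}\varepsilon\le\varepsilon\Big(\frac L\Gamma+\ln\frac1\varepsilon\Big).$$
Together with Lemma 3.1, this proves (2). For the last assertion, apply (2) to the set of powers of two which violate (3). $\square$

**Proof of Theorem 2.1** Fix $d$ and $\varepsilon\in(\delta_d,1]$. Choose a Lipschitz function $g:\mathcal H^{(d)}\to[0,1]$ with $\mathbb E(f_\rho(X)-g(X^{(d)}))^2<\varepsilon$. For large $n$, the mark $h=(f_\rho(X)-g(Z^{(d)}))^2$ has mean at most $\varepsilon$. The number of powers of two in $[\ell^{1/3},\ell^{1/2}]$ tends to infinity, so for large $n$ one of them, say $k$, satisfies (3) for the pairs $(Z_i^{(d)},h_i)$. Write
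$$\begin{aligned}f_{\ell,k,d}(Z)-f_\rho(X)={}&\frac1k\sum_{i=1}^k\big(Y_{(i)}-f_\rho(X_{(i)})\big)+\frac1k\sum_{i=1}^k\big(f_\rho(X_{(i)})-g(Z^{(d)}_{(i)})\big)\\&+\frac1k\sum_{i=1}^k\big(g(Z^{(d)}_{(i)})-g(Z^{(d)})\big)+\big(g(Z^{(d)})-f_\rho(X)\big).\end{aligned}\tag{6}$$
The first term has $L^2$ norm at most $k^{-1/2}$, since its summands are conditionally independent and centered. By Jensen's inequality and (3), the second has norm at most $\sqrt{32(d+1)\varepsilon}$. The fourth has norm at most $\sqrt\varepsilon$.

For the third term, partition a bounded set into $N$ cells of small diameter. By exchangeability,
$$\mathbb P\{Z^{(d)}\text{ lies in a cell containing fewer than }k\text{ training points}\}\le\frac{Nk}{\ell+1}\to0.\tag{7}$$
The laws of $Z^{(d)}$ are tight, so the distance to the $k$-th neighbor tends to zero in probability. Hence the third term tends to zero in $L^2$. By (1),
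$$\limsup_{n\to\infty}\mathbb E\mathcal R(\hat f_n)\le\big(\sqrt{32(d+1)}+1\big)^2\varepsilon\le81\,d\,\varepsilon .$$
Let $\varepsilon\downarrow\delta_d$ and minimize over $d$. $\square$

**Proof of Proposition 2.2** Fix $\varepsilon>0$. Since $\delta_d\to0$ ([8], Lemma 3.1), there is a Lipschitz function $g:\mathcal H\to[0,1]$ of finitely many coordinates with $\mathbb E(f_\rho(X)-g(X))^2<\varepsilon$. The rounded vector $\tilde Z^{(d)}$ is within $d^{-1/2}$ of $Z^{(d)}$. We can thus fix $d$ so that $h=(f_\rho(X)-g(\tilde Z^{(d)}))^2$ has mean at most $\varepsilon$ for large $n$.

Take $k=\lceil\sqrt\ell\,\rceil$ and use (6) with rounded vectors. By tightness and (7), with lattice points as cells, all $k$ neighbors coincide with $\tilde Z^{(d)}$ with probability tending to one. On this event the third term vanishes and, given all the rounded vectors, each $h_{(i)}$ has mean $\mathbb E[h|\tilde Z^{(d)}]$. The second term therefore has squared norm at most $\varepsilon+o(1)$. By (1), $\limsup\mathbb E\mathcal R(\hat f_n)\le4\varepsilon$. $\square$

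For Theorem 2.2 we need directions which rarely make an acute angle with one another, but always do so with $\mathbf 1=(1,\dots,1)$, in every dimension at once. Write $\langle u,v\rangle_d=\sum_{j\le d}u_jv_j$.

**Lemma 3.2** *Let $\bar d=2^r-1$. There is a random vector $U\in\mathbb Z^{\bar d}$, uniform on at most $2^{r^2}$ values and with first coordinate $1$, such that for every possible value $u$ and every $d\le\bar d$,*
$$\langle u,\mathbf 1\rangle_d\ge1\qquad\text{and}\qquad\mathbb P\{\langle u,U\rangle_d>0\}\le6/d .$$

**Proof of Lemma 3.2** For $0\le t<r$, pick $i_t$ uniformly and independently in the block $\{2^t,\dots,2^{t+1}-1\}$. On this block, let $U_j$ equal $0$ for $j<i_t$, $2^tM^t$ for $j=i_t$, and $-M^t$ for $j>i_t$, where $M$ is a large integer. Each block contributes a nonnegative amount to $\langle u,\mathbf 1\rangle_d$, and the first contributes $1$.

The contribution of block $t$ to $\langle u,U\rangle_d$ is $M^{2t}$ times an integer not depending on $M$. For $M$ large, the last nonzero contribution decides the sign. If the two vectors have different indices $i_t$, the contribution is negative when both indices are at most $d$, and zero otherwise. Let $t$ be the last block contained in $\{1,\dots,d\}$, so that $2^t>d/4$. A positive inner product requires equal indices in block $t$ or in block $t+1$. This has probability at most $2^{-t}+2^{-t-1}\le6/d$. $\square$

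**Proof of Theorem 2.2** Below, $c$ and $C$ denote positive constants depending only on $a$. We construct a distribution with $Y\in\{0,1\}$ and $\sigma^2_{\rho,d}\le C/d$ for which the upper limit in (iii) is at least $c$. Taking $C\ge1$ and multiplying $Y$ by $\sqrt{\delta/C}$ then gives the theorem.

Put $\chi_{p,1}=\phi_{2p}/\sqrt2$ and $\chi_{p,j}=\phi_{2p+j}$ for $j\ge2$. We shall use the elementary facts
$$\|I_px\|\le\|x\|_\infty,\qquad I_p\phi_j=I_p\chi_{p,j}=\phi_j\quad(j\le p).\tag{8}$$
The distribution is a mixture of three components, which defeat small, intermediate and large values of $k$ respectively.

*First component.* Take sample sizes $n_1<n_2<\cdots$, with training sizes $\ell_s$ and grid sizes $p_s$. Let $d_s$ be an integer of the form $2^r-1$ between $(\ln\ell_s)^2$ and $3(\ln\ell_s)^2$, and let $\nu_s=2\lceil\sqrt{\ell_s}\,\rceil$. Let $U_s$ be given by Lemma 3.2 with $\bar d=d_s$, and let the *level* $G_s$ be uniform on $\{1,\dots,\nu_s^6\}$. We choose the $n_s$ so large and so sparse that $(G_s,U_s)$ takes at most $\ell_s^4$ values and
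$$2d_s\le p_s,\qquad p_{s+1}\ge3p_s,\qquad\ell_{s+1}\ge\ell_s^2 .$$

Let $J\in\{2,3,\dots,\infty\}$ satisfy $\mathbb P\{J=\infty\}=1/2$ and $\mathbb P\{d<J<\infty\}=1/(2d)$ for $d\ge1$. All these variables are independent. Put $V_s=\mathbf 1$ if $J\le2d_s$, and $V_s=U_s$ otherwise. Fix $Q_s>2\max\|V_s\|^2$, and set
$$\psi_s=Q_s^{G_s}V_s,\qquad S_s=\varepsilon_s\sum_{j\le d_s}\psi_{s,j}\,\chi_{p_s,j},$$
$$X_A=2^{-J}\phi_J+\sum_{s\ge1}S_s,\qquad Y=\mathbf 1_{\{J<\infty\}},$$
where the first term of $X_A$ is $0$ if $J=\infty$. The $S_s$ involve disjoint sets of basis functions. We take $\varepsilon_s>0$ so small that $S_s$ and its first $s$ derivatives are bounded by $2^{-s}$, and that $|\langle S_s|\phi_j\rangle|<2^{-j-1}$ for all $j$. In particular, $X_A^{(d)}$ determines whether $J\le d$.

On $\{J>d\}$, $X_A^{(d)}$ is a function only of the pairs $(G_s,U_s)$ with $2p_s\le d$. For the last such $s$, if any, we have $\prod_{s'\le s}\ell_{s'}^4\le\ell_s^8\le d^{8/a}$. So each possible value of $X_A^{(d)}$ has conditional probability at least $d^{-8/a}$.

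We impose one more requirement on $(\varepsilon_s)$. For $d\le d_s$, call a curve of this component *$d$-regular* if $d<J\le2d$ or $J=\infty$. By (8), such a curve satisfies
$$\big\|(I_{p_s}X_A)^{(d)}-X_A^{(d)}-\varepsilon_s\psi_s^{(d)}\big\|\le\sum_{s'>s}\|S_{s'}\|_\infty .$$
Here $X_A^{(d)}$ has finitely many possible values, determined by $\varepsilon_1,\dots,\varepsilon_{s-1}$, and $\psi_s$ has finitely many too. Choosing each $\varepsilon_s$ small enough in terms of its predecessors, we obtain the following.

(R) Let $n=n_s$ and $d\le d_s$. Seen from a $d$-regular query, the $d$-regular curves with the same $X_A^{(d)}$ as the query come before the other $d$-regular curves. Among the former, a curve whose $\psi_s^{(d)}$ is strictly closer to that of the query comes first.

*Second component.* This is a variant of a tree example of Preiss, presented in [3, Section 3]. We use nearly orthogonal vectors so that it fits in few coordinates.

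Let $\omega_t$ be uniform on $\{1,\dots,4^{t+2}\}$ for $t\ge1$. Let $\mathbb P\{H=\infty\}=1/2$ and $\mathbb P\{H=t\}=2^{-t-2}$ for $t\ge0$, all these variables being independent. Each word $\omega_1\cdots\omega_t$ has the same probability $q_t\in[2^{-6t^2},2^{-t^2}]$.

Cut $\phi_2,\phi_3,\dots$ into consecutive blocks of lengths $2000\,t^2$, $t\ge1$. In the span of block $t$, choose unit vectors $e_v$, indexed by the words of length $t$, with pairwise inner products at most $1/10$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality, since $2^{12t^2}e^{-10t^2}<1$. Note that $\|e_v\|_\infty\le Ct$. Set
$$X_B=\sum_{1\le t\le H}(2/3)^{t/2}\,e_{\omega_1\cdots\omega_t},\qquad Y=\mathbf 1_{\{H<\infty\}} .$$
A curve with $H=\infty$ is a *leaf*, and its partial sums are its *ancestors*. The ancestor of depth $0$ is the *root*. Let $T(d)$ be the number of blocks contained in $\mathcal H^{(d)}$; it grows like $d^{1/3}$.

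*The mixture.* Let $R/5\ge1$ be a constant bounding $\|X_A\|_\infty$ and $\|X_B\|_\infty$. We take $X=X_A$ with probability $1/3$, and $X=R+X_B$ with probability $1/3$. The third component consists of two constant curves: $X=2R$, with $Y=1$ and probability $\kappa/4$, and $X=2R+1$, with $Y=0$ and probability $1/3-\kappa/4$. The constant $\kappa\le1/48$ is fixed in Step 2. By (8), for every $d$, the points of the query's own component come before all others.

The smoothness in (i) follows from the choice of the $\varepsilon_s$ and from the geometric decay of the other amplitudes. The first coefficient of $X$ identifies the component and distinguishes the two constant curves. In the second component, $X^{(d)}$ determines whether $H<T(d)$. Hence
$$\sigma^2_{\rho,d}\le\frac1{2d}+2^{-T(d)}\le\frac Cd .$$
In particular $\sigma_\rho^2=0$, so $Y=f_\rho(X)$. From now on $n=n_s$ with $s\to\infty$, and we drop the index $s$ except in $d_s$. Put $\pi_d=d^{-1-8/a}/12$.

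*Step 1: pairs with $d\le d_s$ and $k\le\pi_d\ell/4$.* Consider a query from the first component with $J=\infty$, whose response is therefore $0$. Fix the collection $\xi$ of all its defining variables other than its level $G$. Primes refer to a training point.

Call a training point *attracting* if it is $d$-regular, has the same $X^{(d)}$ as the query, and satisfies $\langle V,V'\rangle_d>0$. This does not involve the levels $G$ and $G'$. By Lemma 3.2, the last condition is automatic when $d<J'\le2d$, an event of probability $1/(4d)$ within the component. When $J'=\infty$, it has probability at most $6/d$. So a training point is attracting with probability at least $\pi_d$. Given that it is attracting, its response is $1$ with probability at least
$$\frac{1/(4d)}{1/(4d)+3/d}=\frac1{13}.$$

Next,
$$\|\psi^{(d)}-\psi'^{(d)}\|^2-\|\psi^{(d)}\|^2=-Q^{G+G'}\Big[2\langle V,V'\rangle_d-Q^{G'-G}\langle V',V'\rangle_d\Big].$$
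The bracket lies in $(1,Q)$ if $G'<G$ and $\langle V,V'\rangle_d>0$. It is negative if $G'>G$ or $\langle V,V'\rangle_d\le0$. Suppose that all levels are distinct. By (R), the nearest $d$-regular points are then the attracting points of level below $G$, in decreasing order of level. The points of the first component which are not $d$-regular have response $1$, so their presence can only raise the estimate. Therefore:

(E) If at least $k$ attracting points have level below $G$, the estimate is at least the mean response of the $k$ highest of them.

Cut $\{1,\dots,\nu^6\}$ into $\nu$ equal intervals. For large $s$, we have $\pi_d\ell/\nu\ge\ell^{1/3}$ for all $d\le d_s$. By Chernoff's bound, outside an event of probability at most $1/\ell+d_s\nu\exp(-\ell^{1/3}/8)$, the training levels are distinct and, for every $d\le d_s$, each interval contains the levels of at least $\pi_d\ell/(2\nu)$ attracting points. The lower half of the range then contains at least $k$ of them.

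Apply (E) to every $G$ in the upper half which is not a training level. The average of the estimate over all $G$ is at least $\sum_iw_iY_i$, a sum over the attracting points, where $kw_i$ is the fraction of the values of $G$ for which (E) uses point $i$. These values lie in $k$ consecutive gaps left by the attracting levels, each of length at most $2\nu^5$. Thus
$$\frac12-\frac\ell{\nu^6}\le\sum_iw_i\le\frac12,\qquad0\le w_i\le\frac2\nu .$$
Given the levels and the set of attracting points, the $Y_i$ in this sum are independent, with mean at least $1/13$. By Hoeffding's inequality, $\sum w_iY_i\ge1/30$ except with probability at most $e^{-c\nu}$.

There are at most $d_s\ell$ pairs $(d,k)$. So, with probability $1-o(1)$ uniformly in $\xi$, the average estimate is at least $1/30$ for all of them. By Fubini's theorem and Markov's inequality, with probability $1-o(1)$ this holds on a set of $\xi$ of probability at least $1/2$. Jensen's inequality then gives $\mathcal R(f_{\ell,k,d})\ge\frac16\cdot\frac12\cdot\frac1{900}$ for all the pairs of Step 1.

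*Step 2: the remaining pairs with $k\le\kappa\ell$.* Let $\tau_t=\sum_{i>t}(2/3)^i$, and let $x$ be a leaf. A leaf sharing exactly $t$ initial letters with $x$ is at squared distance at least $1.8\,\tau_t$ from $x$. The ancestor of $x$ of depth $\max(t-1,0)$ is at squared distance at most $1.5\,\tau_t$.

Put $T=T(\min(d,p))$ and $t^*=\lfloor T/2\rfloor$. By (8), $\|Z^{(d)}-X\|\le C(T+1)(2/3)^{T/2}$ throughout the second component. For $t\le t^*$, the two distances above differ by at least $c(2/3)^{T/4}$. So there is a constant $T_0\ge4$ with the following property.

(P) If $T\ge T_0$ and $t\le t^*$, then, seen from $x$, the ancestor of depth $\max(t-1,0)$ comes before every leaf sharing exactly $t$ initial letters with $x$.

Choose $d^*$, depending only on $a$, such that every $d\ge d^*$ satisfies $T(d)\ge T_0$ and $2^{t+4-t^2}\le\pi_d/4$ for $t=\lfloor T(d)/2\rfloor$. Set $\kappa=\pi_{d^*}/4$. For large $s$, every pair of Step 2 has $d>d^*$, $T\ge T_0$ and
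$$k\ge2^{t^*+4-t^{*2}}\ell.\tag{9}$$
For $d\le d_s$, (9) follows from $k>\pi_d\ell/4$. For $d>d_s$, we have $t^*\ge c(\ln\ell)^{2/3}$, so the right side of (9) is less than $1$.

For $t\ge1$, let $\alpha_t$ count the training leaves sharing at least $t$ initial letters with $x$. Let $\beta_t$ count the training copies of its ancestor of depth $t-1$. Call $x$ *screened* if $\alpha_t\le\beta_t$ and $\alpha_t\le2^{t+3-t^2}\ell$ for all $t\ge1$. Markov's inequality, applied conditionally on $\alpha_t+\beta_t$ in the first case, gives
$$\mathbb P\{\alpha_t>\beta_t\}\le2\,\frac{q_t/2}{2^{-t-1}q_{t-1}}=2^{-t-3},\qquad\mathbb P\{\alpha_t>2^{t+3-t^2}\ell\}\le2^{-t-3}.$$
Each leaf is thus screened with probability at least $3/4$. Moreover, the root has probability $1/12>\kappa$. Hence, with probability at least $1/2-o(1)$, the screened leaves carry at least half of the mass of the leaves, and the root has more than $\kappa\ell$ training copies.

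On this event, take a screened leaf $x$ and a pair of Step 2. All $k$ neighbors of $x$ lie in the second component. If some of them are leaves, let $t$ be the least number of initial letters that such a neighbor shares with $x$. By (P) and the number of copies of the root, $t\ge1$.

If $t\ge t^*$, at most $\alpha_{t^*}\le k/2$ neighbors are leaves, by (9). If $t<t^*$, at most $\alpha_t$ neighbors are leaves, while by (P) all $\beta_t\ge\alpha_t$ copies of the ancestor are neighbors. In every case the estimate at $x$ is at least $1/2$, whereas the response is $0$. Thus $\mathcal R(f_{\ell,k,d})\ge\frac16\cdot\frac12\cdot\frac14$ for all the pairs of Step 2.

*Step 3: pairs with $k>\kappa\ell$.* With probability $1-o(1)$, the curve $2R$ has at most $\kappa\ell/2$ training copies and the curve $2R+1$ has at least $\ell/4$. For every $d$, at least $\min(k/2,\ell/4)\ge k/4$ neighbors of $2R$ then have response $0$. Hence $\mathcal R(f_{\ell,k,d})\ge\kappa/64$.

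The three steps cover all pairs $(d,k)$. Along the sequence $(n_s)$, we therefore have $\inf_{d,k}\mathcal R(f_{\ell,k,d})\ge c$ with probability at least $1/2-o(1)$, which proves (iii). $\square$
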